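\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hT}{\hat{\mathbf{T}}}
\newcommand{\oP}{\overline{P}}
\newcommand{\pmin}{\mathfrak{p}_{\wedge}}
\newcommand{\norminf}[1]{\|#1\|_{\infty}}
\DeclareMathOperator{\spn}{span}

\title{A Duality-Free Proof of the Sample Complexity Bound for Divergence-Based S-Rectangular Robust Reinforcement Learning}
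\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust reinforcement learning (DR-RL) optimizes a policy against all transition kernels near a nominal kernel that is known only through samples. For S-rectangular Kullback--Leibler and Cressie--Read uncertainty sets, Li, Wang, and Si proved that the empirical Bellman estimator is $\varepsilon$-accurate after $\widetilde O(|\cS||\cA|(1-\gamma)^{-4}\pmin^{-1}\varepsilon^{-2})$ samples, whatever the radius. Here $\cS$ and $\cA$ are the state and action spaces, $\gamma$ is the discount factor, and $\pmin$ is the smallest positive transition probability. Their proof analyzes a separate dual problem for each of the two families. We replace both analyses by one explicit affine map between the true and the empirical uncertainty sets. The resulting proof uses the definition of convexity, a Chernoff bound, and the contraction property of the Bellman operator. It gives both the value and the policy guarantee, for all $f$-divergences at once, with the constant $9$ lowered to $\sqrt3$ and with no condition on the sample size.
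\end{abstract}

\section{Introduction}

A policy trained by reinforcement learning is often used in an environment that differs from the one that produced its data. Distributionally robust reinforcement learning (DR-RL) accounts for this by letting an adversary choose the transition kernel from an uncertainty set around a nominal model. In a divergence-based S-rectangular model, the adversary has one divergence budget at each state and divides it among the actions. The shared budget couples the actions, and optimal policies may have to randomize \citep{wiesemann2013robust}.

The basic statistical question is how far the robust value moves when the center of the uncertainty set is estimated from $n$ samples per state-action pair. \citet[Theorems~1 and~2]{li2025near} answered it for the Kullback--Leibler (KL) divergence and the Cressie--Read divergences $f_k$. They showed that for every radius $\rho>0$ and every $n\ge 12\pmin^{-1}\log(4|\cS|^2|\cA|/\eta)$, with probability at least $1-\eta$, the error in the optimal value is at most
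\begin{equation}\label{eq:known}
\frac{C}{(1-\gamma)^2}\sqrt{\frac{\log(4|\cS|^2|\cA|/\eta)}{n\pmin}},\qquad C=9,
\end{equation}
and the empirical optimal policy loses at most twice this amount.

Their proof passes to the Lagrangian dual of the adversary's problem and differentiates the dual objective along the segment between the true and the empirical centers. For KL, the derivative is bounded uniformly in the multiplier. For $f_k$, the proof shows that a vector of optimal multipliers exists, localizes it, verifies the hypotheses of an envelope theorem, and uses the first-order conditions to cancel the dependence on $\rho$ and $|\cA|$.

In this work, we stay with the primal problem. To compare two minima of the same objective, it is enough to turn each feasible point of one problem into a nearby feasible point of the other. The following example shows how to do so.

\begin{example}[Moving the Center]\label{ex:center}
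The KL ball of radius $\log 2$ around $\mu=(\frac12,\frac12)$ is the whole simplex. Move the center to $\nu=(\frac25,\frac35)$. We cannot leave the adversary's choice $p$ where it is, because $p=(1,0)$ has divergence $\log\frac52$ from $\nu$. Nor can we translate it by $\nu-\mu$, because $p=(0,1)$ would get a negative entry. Instead, write the new center as a multiple of the old one plus a nonnegative remainder, and substitute $p$ for $\mu$:
\[
\nu=\tfrac45\,\mu+(0,\tfrac15),\qquad q=\tfrac45\,p+(0,\tfrac15).
\]
The two choices of $p$ become $(\frac45,\frac15)$ and $(0,1)$. Their divergences from $\nu$ are $\frac45\log2-\frac15\log3$ and $\log\frac53$, so both lie in the new ball.
\end{example}

This substitution works in general. Whenever $\nu\ge(1-\delta)\mu$, it moves at most $\delta$ of the probability mass and increases no $f$-divergence (Lemma~\ref{lem:transfer}). No action needs more budget than before, so the radius and the coupling between actions play no role. The map depends on neither the policy nor the value function, so the resulting bound is uniform in both.

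We obtain the full result \eqref{eq:known} in this way, for every divergence function. The lemma, which takes a few lines to prove, replaces the duality and sensitivity arguments in Appendices~B--D of \citet{li2025near}. Table~\ref{tab:comparison} compares the proofs.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llcll}
\toprule
\textbf{Ref.} & \textbf{Set} & $C$ & \textbf{Bellman error controlled by} & \textbf{Concentration}\\
\midrule
\citet{li2025near} & KL & $9$ & strong duality, derivative of the dual & Chernoff, Bernstein\\
\citet{li2025near} & $f_k$ & $9$ & strong duality, dual optimizers, envelope theorem & Chernoff, Bernstein\\
This paper & any $f$ & $\sqrt3$ & convexity of $f$ & Chernoff\\
\bottomrule
\end{tabular}
\caption{Proofs of the bound \eqref{eq:known} and of the accompanying policy guarantee. Each ends with the same contraction argument.}
\label{tab:comparison}
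\end{table}

Section~\ref{sec:literature} discusses earlier work and the origin of our tools. Section~\ref{sec:model} defines the model and the estimator, Section~\ref{sec:bounds} states the results, and Section~\ref{sec:conclusion} concludes. The proof is in Appendix~\ref{app:main}. Appendix~\ref{app:dp} proves the standard dynamic programming facts that it uses.

\section{Literature Review}
\label{sec:literature}

We describe the closest sample complexity results and then the sources of the ideas used here.

\textbf{SA-rectangular DR-RL:} Robust dynamic programming with a separate budget for each state-action pair goes back to \citet{iyengar2005robust} and \citet{nilim2005robust}. Finite-sample bounds for divergence balls include those of \citet{shi2022offline} and \citet{shi2023curious}. \citet{wang2024variance} obtained bounds that stay finite as $\rho\downarrow0$ through a sensitivity analysis of the KL dual, and \citet{chen2025average} work with the KL and $f_k$ duals in the average-reward setting. More recently, \citet{wang2026improved} gave radius-dependent KL bounds that improve on the rate in \eqref{eq:known} for small radii. They also start from the dual, and we do not recover their refinements.

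\textbf{S-rectangular DR-RL:} \citet{wiesemann2013robust} developed the dynamic programming theory, and \citet{ho2022robust} gave fast Bellman updates for divergence-based sets. \citet{yang2022toward} combined duality with a covering of the randomized policies, which led to bounds at least quadratic in $|\cS||\cA|$. The linear dependence is due to \citet{li2025near}, who refined the method of \citet{wang2024variance}. Theirs is the only proof of \eqref{eq:known} that we know. \citet{lu2026average} treat the average-reward criterion for KL, $f_k$, total variation, and Wasserstein sets. They report Bellman perturbation bounds that are uniform over policies and value functions, so we do not claim this uniformity as new. We have not compared our argument with the appendices of \citet{lu2026average} or \citet{wang2026improved}.

\textbf{Tools:} The inequality in Lemma~\ref{lem:transfer} is a special case of the joint convexity of $f$-divergences, or of their data processing inequality \citep{ali1966general,csiszar1967information}. We prove the case that we need. Splitting a measure into a multiple of another measure and a remainder is the minorization device of Markov chain theory \citep{nummelin1978splitting}. We take the event of small \emph{relative} error, and the final contraction step, from \citet{li2025near}, who build on \citet{wang2024variance}. Absolute error would not suffice, because worst-case KL expectations are not uniformly $\ell_1$-Lipschitz in the center \citep[Theorem~3]{latham2026sublinear}. Our contribution is to use the splitting to map one uncertainty set into the other, which makes the dual analysis unnecessary.

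\section{Learning S-Rectangular Robust MDPs}
\label{sec:model}

\subsection{Markov Decision Processes}

We use the model of \citet{li2025near}. The state space $\cS$ and the action space $\cA$ are finite, the reward is $R:\cS\times\cA\times\cS\to[0,1]$, and the discount factor is $\gamma\in(0,1)$. Let $\Delta(\cdot)$ denote the probability simplex. A kernel $P$ consists of rows $P_{s,a}\in\Delta(\cS)$, and $\Pi$ is the set of stationary randomized policies $\pi:\cS\to\Delta(\cA)$. The value of $\pi$ under $P$ is
\[
V_P^\pi(s):=E_P^\pi\Big[\sum_{t=0}^\infty\gamma^tR(S_t,A_t,S_{t+1})\,\Big|\,S_0=s\Big]\in[0,H],\qquad H:=\frac1{1-\gamma}.
\]
For a measure $m$ and a function $w$ on a finite set, write $m[w]:=\sum_xm(x)w(x)$ and $\spn(w):=\max w-\min w$. Inequalities between vectors or kernels are entrywise.

\subsection{Divergence-Based S-Rectangular Uncertainty Sets}

A \emph{divergence function} is a continuous convex function $f:[0,\infty)\to\R$ with $f(1)=0$. For $p,\mu\in\Delta(\cS)$, write $p\ll\mu$ if $p$ vanishes wherever $\mu$ does, and in that case set
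\[
D_f(p\,\|\,\mu):=\sum_{x:\,\mu(x)>0}\mu(x)f\Big(\frac{p(x)}{\mu(x)}\Big).
\]
The KL divergence comes from $f_{\mathrm{KL}}(t)=t\log t$. The Cressie--Read divergence of order $k>1$ comes from $f_k(t)=(t^k-kt+k-1)/(k(k-1))$.

\begin{definition}[Uncertainty Set]
Given a nominal kernel $\oP$ and a radius $\rho\ge0$, let $\cP:=\prod_{s\in\cS}\cP_s$, where
\begin{equation}\label{eq:set}
\cP_s:=\Big\{P_s\in\Delta(\cS)^{\cA}\ :\ P_{s,a}\ll\oP_{s,a}\text{ for all }a,\quad\sum_{a\in\cA}D_f(P_{s,a}\,\|\,\oP_{s,a})\le|\cA|\rho\Big\}.
\end{equation}
The robust value of $\pi$ is $V_\cP^\pi(s):=\inf_{P\in\cP}V_P^\pi(s)$.
\end{definition}

\begin{definition}[Robust Bellman Operators]
For $\pi\in\Pi$ and $v:\cS\to\R$, let
\[
\cT^\pi(v)(s):=\min_{P_s\in\cP_s}\sum_{a\in\cA}\pi(a|s)\,P_{s,a}[R(s,a,\cdot)+\gamma v],\qquad
\cT^*(v)(s):=\max_{\pi\in\Pi}\cT^\pi(v)(s).
\]
\end{definition}
The minimum is attained because $\cP_s$ is compact and contains $\oP_s$. The maximum is attained because $\cT^\pi(v)(s)$ is a Lipschitz function of $\pi(\cdot|s)$ alone. The following facts are standard \citep{wiesemann2013robust}, and Appendix~\ref{app:dp} recalls their proof.

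\begin{proposition}\label{prop:dp}
For any nominal kernel, $\cT^\pi$ and $\cT^*$ are $\gamma$-contractions in $\norminf{\cdot}$. Their fixed points are $V_\cP^\pi$ and $v^*:=\sup_{\pi\in\Pi}V_\cP^\pi$, respectively. In particular, both fixed points take values in $[0,H]$.
\end{proposition}

\subsection{Generative Model and Empirical Estimators}

For each $(s,a)$, a simulator provides $n$ independent draws from $\oP_{s,a}$. Their empirical distributions $\oP_{s,a,n}$ form a kernel $\oP_n$. Using $\oP_n$ as the center in \eqref{eq:set} gives the sets $\cP_{s,n}$ and the operators $\hT^\pi$ and $\hT^*$, to which Proposition~\ref{prop:dp} also applies.

\begin{definition}[Empirical Bellman Estimators]
Let $\hat v$ be the fixed point of $\hT^*$, and let $\hat\pi^*\in\Pi$ be any policy that is greedy for $\hat v$ in the empirical model. That is,
\begin{equation}\label{eq:estimator}
\hat v=\hT^*(\hat v)=\hT^{\hat\pi^*}(\hat v).
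\end{equation}
\end{definition}

\section{Sample Complexity Bounds for General Divergences}
\label{sec:bounds}

We compare first two divergence balls, then the Bellman operators, and finally their fixed points. The first two steps are deterministic. The third involves the following parameter.

\begin{definition}[Minimum Support Probability]
Let $\pmin:=\min\{\oP_{s,a}(s'):\oP_{s,a}(s')>0\}$, where the minimum is over all triples $(s,a,s')$.
\end{definition}

\subsection{Moving the Center of a Divergence Ball}

The lemma below is the general form of Example~\ref{ex:center}.

\begin{lemma}\label{lem:transfer}
Let $\delta\in(0,1)$, and let $\mu,\nu,p\in\Delta(\cS)$ satisfy $\nu\ge(1-\delta)\mu$ and $p\ll\mu$. Then
\[
q:=\nu+(1-\delta)(p-\mu)
\]
belongs to $\Delta(\cS)$ and satisfies $q\ll\nu$. Moreover, for every divergence function $f$ and every $w:\cS\to\R$,
\[
D_f(q\,\|\,\nu)\le(1-\delta)D_f(p\,\|\,\mu)\qquad\text{and}\qquad q[w]\le p[w]+\delta\spn(w).
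\]
\end{lemma}

We prove the lemma in Appendix~\ref{app:lemma}. Applied to each row of the adversary's kernel, it bounds the error of the Bellman operator. In the next statement, $R+\gamma v$ denotes the function $(s,a,s')\mapsto R(s,a,s')+\gamma v(s')$.

\begin{proposition}\label{prop:operator}
Suppose that for some $\delta\in(0,1)$,
\begin{equation}\label{eq:relative}
(1-\delta)\oP\le\oP_n\le(1+\delta)\oP.
\end{equation}
Then for every divergence function $f$, every $\rho\ge0$, and every $v:\cS\to\R$,
\[
\norminf{\hT^*(v)-\cT^*(v)}\le\sup_{\pi\in\Pi}\norminf{\hT^\pi(v)-\cT^\pi(v)}\le\delta\spn(R+\gamma v).
\]
\end{proposition}

The proof is in Appendix~\ref{app:operator}.

\subsection{Value and Policy Guarantees}

A Chernoff bound shows that \eqref{eq:relative} holds with high probability, and contraction then gives the main theorem. The proof is in Appendix~\ref{app:theorem}.

\begin{theorem}\label{thm:main}
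Let $n\ge1$ and $\eta\in(0,1)$, and set
\[
\delta_n:=\sqrt{\frac{3\log(2|\cS|^2|\cA|/\eta)}{n\pmin}}.
\]
With probability at least $1-\eta$, simultaneously for all divergence functions $f$ and all radii $\rho\ge0$,
\[
\norminf{\hat v-v^*}\le\frac{\delta_n}{(1-\gamma)^2}
\qquad\text{and}\qquad
\sup_{\pi\in\Pi}V_\cP^\pi(s)-V_\cP^{\hat\pi^*}(s)\le\frac{2\delta_n}{(1-\gamma)^2}\quad\text{for all }s\in\cS.
\]
\end{theorem}

\begin{remark}
The choices $f=f_{\mathrm{KL}}$ and $f=f_k$ give Theorems~1 and~2 of \citet{li2025near}, with $\sqrt3$ and $2\sqrt3$ in place of $9$ and $18$. The estimate $\hat v$ is $\varepsilon$-accurate once
\[
n\ge\frac{3\log(2|\cS|^2|\cA|/\eta)}{(1-\gamma)^4\,\pmin\,\varepsilon^2},
\]
and four times as many samples make $\hat\pi^*$ an $\varepsilon$-optimal policy. In both cases the total number of samples is $\widetilde O(|\cS||\cA|(1-\gamma)^{-4}\pmin^{-1}\varepsilon^{-2})$.
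\end{remark}

\begin{remark}
Lemma~\ref{lem:transfer} controls the divergence of each row separately. Hence Theorem~\ref{thm:main} holds, with the same proof, for the SA-rectangular sets defined by $D_f(P_{s,a}\,\|\,\oP_{s,a})\le\rho$ for all $(s,a)$.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

If two centers agree up to relative error $\delta$, then every point of the divergence ball around one is within total variation distance $\delta$ of the ball around the other. This fact accounts for the bound of \citet{li2025near}. It also explains why that bound depends on neither the radius nor the order $k$. Our argument uses only the range of the value function. A natural next question is whether the same map, combined with variance estimates, gives S-rectangular analogues of the radius-dependent rates of \citet{wang2026improved}.

\appendix
\section*{Supplementary Materials}

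\section{Proof of the Dynamic Programming Facts}
\label{app:dp}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
For a single kernel $P$, the operator
\[
\cT_P^\pi(v)(s):=\sum_{a\in\cA}\pi(a|s)\,P_{s,a}[R(s,a,\cdot)+\gamma v]
\]
is monotone and a $\gamma$-contraction. Conditioning on the first transition shows that its fixed point is $V_P^\pi$. Pointwise minima and maxima preserve monotonicity and the Lipschitz constant, so $\cT^\pi$ and $\cT^*$ are monotone $\gamma$-contractions as well.

Let $u$ be the fixed point of $\cT^\pi$. Every $P\in\cP$ satisfies $\cT_P^\pi(u)\ge u$, and iterating gives $V_P^\pi\ge u$. Since $\cP$ is a product over states, the minimizers in $\cT^\pi(u)$ form one kernel $P\in\cP$ with $\cT_P^\pi(u)=u$, that is, $V_P^\pi=u$. Hence $u=V_\cP^\pi$.

Likewise, the fixed point $u^*$ of $\cT^*$ satisfies $\cT^\pi(u^*)\le u^*$, so $V_\cP^\pi\le u^*$ for every $\pi\in\Pi$. Equality holds for the policy formed by the maximizers in $\cT^*(u^*)$. Hence $u^*=v^*$.
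\end{proof}

\section{Proofs of the Sample Complexity Bounds}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:lemma}

\begin{proof}
The remainder $r:=\nu-(1-\delta)\mu$ is nonnegative and has total mass $\delta$. Therefore $q=(1-\delta)p+r$ is a probability vector, and
\[
q[w]-p[w]=r[w]-\delta\,p[w]\le\delta\max w-\delta\min w.
\]

If $\mu(x)=0$, then $p(x)=0$ and $q(x)=\nu(x)$, so $x$ contributes nothing to either divergence. Every zero of $\nu$ is such a point, which shows that $q\ll\nu$.

If $\mu(x)>0$, let $\theta:=(1-\delta)\mu(x)/\nu(x)\in(0,1]$. Then
\[
\frac{q(x)}{\nu(x)}=\theta\cdot\frac{p(x)}{\mu(x)}+(1-\theta)\cdot1.
\]
Since $f$ is convex and $f(1)=0$,
\[
\nu(x)f\Big(\frac{q(x)}{\nu(x)}\Big)\le\nu(x)\,\theta\,f\Big(\frac{p(x)}{\mu(x)}\Big)=(1-\delta)\,\mu(x)f\Big(\frac{p(x)}{\mu(x)}\Big).
\]
Summing over these $x$ gives $D_f(q\,\|\,\nu)\le(1-\delta)D_f(p\,\|\,\mu)$.
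\end{proof}

\subsection{Proof of Proposition~\ref{prop:operator}}
\label{app:operator}

\begin{proof}
Fix $\pi$, $v$, and $s$, and let $P_s\in\cP_s$ attain the minimum in $\cT^\pi(v)(s)$. For each action $a$, apply Lemma~\ref{lem:transfer} with $(\mu,\nu,p)=(\oP_{s,a},\oP_{s,a,n},P_{s,a})$, and call the resulting distribution $Q_{s,a}$. Then $Q_{s,a}\ll\oP_{s,a,n}$ and
\[
\sum_{a\in\cA}D_f(Q_{s,a}\,\|\,\oP_{s,a,n})\le(1-\delta)|\cA|\rho\le|\cA|\rho,
\]
so $Q_s\in\cP_{s,n}$. The second inequality of the lemma now gives
\[
\hT^\pi(v)(s)\le\sum_{a\in\cA}\pi(a|s)\,Q_{s,a}[R(s,a,\cdot)+\gamma v]\le\cT^\pi(v)(s)+\delta\spn(R+\gamma v).
\]
This used only $\oP_n\ge(1-\delta)\oP$. By \eqref{eq:relative} we also have $(1-\delta)\oP_n\le(1-\delta^2)\oP\le\oP$, so the same argument applies with the two centers exchanged. This proves the second inequality of the proposition. The first holds because two maxima over $\Pi$ differ by at most the largest difference of their terms.
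\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\begin{proof}
Write $\delta=\delta_n$. All value functions lie in $[0,H]$, so both claims are trivial if $\delta\ge1$. Assume $\delta<1$.

The multiplicative Chernoff bound \citep[Corollary~4.6]{mitzenmacher2005probability} states that a binomial variable $X$ with mean $m>0$ satisfies $\Pr(|X-m|\ge\delta m)\le2e^{-m\delta^2/3}$ for $\delta\in(0,1)$. At a positive entry of $\oP$, condition \eqref{eq:relative} therefore fails with probability at most
\[
2e^{-n\pmin\delta^2/3}=\frac{\eta}{|\cS|^2|\cA|}.
\]
At a zero entry of $\oP$, the entry of $\oP_n$ is almost surely zero too. A union bound over the $|\cS|^2|\cA|$ entries shows that \eqref{eq:relative} holds with probability at least $1-\eta$. We work on this event, which involves neither $f$ nor $\rho$. On it, Proposition~\ref{prop:operator} holds for all $v$ and $\pi$, including the data-dependent $\hat v$ and $\hat\pi^*$.

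Let $(T,u)$ be either $(\cT^*,v^*)$ or $(\cT^{\hat\pi^*},V_\cP^{\hat\pi^*})$. In both cases $T$ is a $\gamma$-contraction with fixed point $u$. Since $0\le R+\gamma\hat v\le1+\gamma H=H$, equation \eqref{eq:estimator} and Proposition~\ref{prop:operator} give $\norminf{\hat v-T(\hat v)}\le\delta H$. Hence
\[
\norminf{\hat v-u}\le\norminf{\hat v-T(\hat v)}+\norminf{T(\hat v)-T(u)}\le\delta H+\gamma\norminf{\hat v-u},
\]
that is, $\norminf{\hat v-u}\le\delta H^2$. The case $u=v^*$ is the first claim. The two cases together give $\norminf{v^*-V_\cP^{\hat\pi^*}}\le2\delta H^2$, which is the second.
\end{proof}

\end{document}
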